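# Hidden convexity of normal chance constraints with independent columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study joint chance constraints whose normally distributed coefficient matrix has independent columns, with arbitrary covariances inside each column. Suppose that the means are nonnegative, the right-hand side is concave, and the columns enter with $r$-convex weights for some $r<1$. We show that the feasible set is then convex above an explicit probability level depending on $r$ alone. In particular, linear constraints of this type on nonnegative decisions become convex in the variables $x_j^r$. No such level exists for $r=1$, even for centered matrices, and as $r\to1$ our level is optimal up to a factor $2+o(1)$ in the risk. The proof rests on a dimension-free boundary inequality for the Gaussian measure. It also gives convexity in the original variables wherever the covariance of the left-hand side is bounded by a multiple of that of an independent normal right-hand side, above a level depending only on that multiple. A further consequence is the (B)-theorem for nonsymmetric convex sets, in the range where their Gaussian measure exceeds $0.911$.

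*Mathematics Subject Classification.* 90C15, 60E15, 52A40.

*Key words and phrases.* chance constraints, eventual convexity, random matrix, independent columns, Ehrhard inequality, (B)-theorem.

## 1 Introduction

A linear chance constraint with random coefficients has the form

$$\mathbb P(\Xi x\le a)\ge p, \tag{1}$$

where $x\in\mathbb R^n$ is the decision, $\Xi$ is a normally distributed matrix with $m$ rows, and $p$ is a prescribed probability. For $m=1$ and $p\ge1/2$, the feasible set is convex [6], [17]. Prékopa [15] and Burkauskas [1] obtained convexity for several rows when the covariance and cross-covariance matrices of the rows, or of the columns, are all proportional. Henrion and Strugarek [4, Th. 5.3] dispensed with proportionality for independent *rows*. They proved convexity above a level that depends on the means and covariances, and that equals $\Phi(\sqrt3)\approx0.958$ for every centered matrix.

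We ask what happens when the *columns* are independent. In a mixture or production problem, a column describes one ingredient or activity. Its entries are measured on the same batch and are correlated, whereas different suppliers may well be independent. In this model the probability in (1) no longer factors, so the method of [4] is not available. The results of [1], [15] require all columns to have the same covariance matrix up to a factor.

Convexity can fail at customary levels even in very small instances.

**Example 1.1** *Let $Z_1,Z_2$ be independent standard normal variables, and consider the inequalities $x_1Z_1+x_2\le3$ and $x_3Z_2+x_4\le3$. At $u=(1.5,\,0.25,\,0.5,\,1.75)$ and at $v=(0.5,\,1.75,\,1.5,\,0.25)$ they hold with probability $\Phi(11/6)\Phi(5/2)>0.96$. At $(u+v)/2$ the probability is $\Phi(2)^2<0.96$.*

We shall see that a similar failure occurs at every level $p\ge1/2$, and that it can be produced with centered matrices. Thus the universal level for centered independent rows has no counterpart for columns. On the other hand, at level $0.96$ the nonnegative feasible points of Example 1.1 form a convex set in the variables $\sqrt{x_j}$. The same is true for *every* normal matrix with independent columns and nonnegative mean.

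To describe this phenomenon, we attach weights to the columns $\xi^1,\dots,\xi^n$ of $\Xi$ and consider

$$M(p)=\{x\in X\mid G(x)\ge p\},\qquad G(x):=\mathbb P\Big(\sum_{j=1}^n g_j(x)\,\xi^j\le h(x)\Big), \tag{2}$$

where $X$ is a convex subset of a Euclidean space. Assume that the columns are independent and normal with nonnegative means, that the components of $h$ are concave, and that the weights are $r$-convex for some $r<1$ (see Section 2). Theorem 3.6 states that $M(p)$ is convex whenever $p=\Phi(\tau)$ with $\tau>0$ and

$$r<1-\frac{1+2e^{-\tau^2/2}}{\tau^2}.$$

The dimensions, means and covariances do not enter this condition. Section 4 shows that the admissible exponents are described correctly to first order as $p\to1$. Section 5 returns to linear constraints.

The thresholds of [4] have been refined and extended to rows coupled by copulae; see [13], [18]. General results for elliptical random vectors are given in [16], [10]. They use a radial decomposition, and the resulting levels involve the dimension of the random vector. Logarithmic variables were used in [11] for constraints whose normal coefficients are all independent.

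The closest results that we know of belong to convex geometry. The strong (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [2] says that the standard Gaussian measure of $\operatorname{diag}(e^{s_1},\dots,e^{s_n})K$ is log-concave in $s$ if $K$ is convex and symmetric. Without symmetry this is false [14]. Milman, Nakamura and Tsuji [12, Cor. 1.7] recently replaced symmetry by the vanishing of the Gaussian barycenters of the two sets being compared. One-sided constraints like (1) generally have neither property. Our result replaces these assumptions by a high probability level, and it passes from geometric means ($r=0$) to the stronger power means with $0<r<1$.

The proof starts with the $L^2$ method of [2], applied componentwise as in [7]. This leaves a boundary term, which we compare with the Hessian of the normal distribution function. That Hessian is a discrete form of the second variation studied in [9]. The comparison, Proposition 3.3, is the main new step. It combines Ehrhard's inequality, a variational problem of the kind used for the Gaussian Minkowski problem [5], and Knothe's transport map [8] applied to each facet of an orthant.

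## 2 Notation

Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. The symbol $\preceq$ denotes the semidefinite order. We write $\gamma$ for the standard Gaussian measure, and $\varphi,\Phi$ for its one-dimensional density and distribution function.

**Definition 2.1** *Let $r\in\mathbb R$. A function $g$ on $X$, nonnegative if $r>0$ and positive if $r\le0$, is called **$r$-convex** if*

$$g((1-s)x+sy)\le[(1-s)g^r(x)+s\,g^r(y)]^{1/r}\qquad\forall x,y\in X,\ \forall s\in[0,1].$$

*For $r=0$, the right-hand side means $g^{1-s}(x)g^s(y)$.*

For positive $g$, this says that $1/g$ is $(-r)$-concave in the sense of [4]. If $r\le1$, then every $r$-convex function is convex.

**Definition 2.2** *For $\tau,\eta>0$, put*

$$\delta(\tau):=\frac{1+2e^{-\tau^2/2}}{\tau^2},\qquad p^*(\eta):=\Phi(\delta^{-1}(\eta)).$$

Since $\delta$ decreases strictly from $\infty$ to $0$, the level $p^*(\eta)$ is well defined and lies in $(1/2,1)$.

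For a positive definite matrix $\Sigma$, let $\rho$ and $F=F_\Sigma$ be the density and distribution function of $\mathcal N(0,\Sigma)$ on $\mathbb R^m$. Denote partial derivatives of $F$ by $F_i,F_{il}$, and put $A(t):=-\nabla^2F(t)$. The facets of the orthant below $t$ are

$$S_i(t):=\{u\mid u_i=t_i,\ u_l<t_l\ \ \forall l\ne i\}.$$

With $\sigma$ denoting $(m-1)$-dimensional Lebesgue measure (counting measure if $m=1$), one has

$$F_i(t)=\int_{S_i(t)}\rho\,d\sigma>0,\qquad F_{il}(t)\ge0\quad(i\ne l). \tag{3}$$

For symmetric $E$, the heat equation gives

$$\frac{d}{ds}F_{\Sigma+sE}(t)\Big|_{s=0}=-\tfrac12\operatorname{tr}(EA(t)). \tag{4}$$

Ehrhard's inequality [3] states that, for nonempty open convex sets $K,L$ and $s\in[0,1]$,

$$\Phi^{-1}\big(\gamma((1-s)K+sL)\big)\ge(1-s)\Phi^{-1}(\gamma(K))+s\,\Phi^{-1}(\gamma(L)).$$

It implies that $\Phi^{-1}\circ F$ is concave. Hence $F$ is concave on the convex set $\{F\ge1/2\}$, and $A(t)\succeq0$ if $F(t)>1/2$. Applying (4) along the segment from $\Sigma$ to $\tilde\Sigma$, we obtain

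$$F_\Sigma(t)>\tfrac12,\quad 0\prec\tilde\Sigma\preceq\Sigma\quad\Longrightarrow\quad F_{\tilde\Sigma}(t)\ge F_\Sigma(t). \tag{5}$$

Finally, let $\Sigma_j\succeq0$ and $v_j,v_j'\in\mathbb R$. Put

$$P=\sum_jv_j^2\Sigma_j,\qquad E=\sum_jv_jv_j'\Sigma_j,\qquad D=\sum_j(v_j')^2\Sigma_j.$$

Then, for $\theta>0$ and $\Sigma\succ0$,

$$P\preceq\theta\Sigma\quad\Longrightarrow\quad E\Sigma^{-1}E\preceq\theta D. \tag{6}$$

Indeed, for $z=\Sigma^{-1}Eu$, the Cauchy–Schwarz inequality gives

$$\langle z,\Sigma z\rangle^2=\langle z,Eu\rangle^2\le\langle z,Pz\rangle\langle u,Du\rangle\le\theta\langle z,\Sigma z\rangle\langle u,Du\rangle.$$

## 3 A Convexity Result

The function $\delta$ originates in the following one-dimensional estimate.

**Lemma 3.1** *Let $c,d>0$ and $\omega(\lambda):=\exp(c\lambda+\lambda(1-\lambda)d^2/2)$. Then every $\phi\in C^1[0,1]$ satisfies*

$$\phi(0)^2\le\delta(\sqrt{2c})\,\Big(c+\frac{d^2}2\Big)\int_0^1\big(d^{-2}\phi'^2+\phi^2\big)\,\omega\,d\lambda.$$

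**Proof.** Put $\beta:=c/d+d/2$ and $\alpha:=\beta-d$, so that $\beta^2-\alpha^2=2c$. Substitute $z=\beta-\lambda d$ and $k(z)=\phi(\lambda)$. The weight becomes $W(z)=e^{(\beta^2-z^2)/2}$, and the assertion reads

$$k(\beta)^2\le\frac{1+2e^{-c}}{2c}\;\beta\int_\alpha^\beta(k'^2+k^2)W\,dz. \tag{7}$$

Let $\alpha_+:=\max\{\alpha,0\}$. Take a smooth $\zeta$ with $\zeta(\beta)=1$ and $\alpha_+\zeta(\alpha_+)=0$, and put $\vartheta:=z\zeta/\beta$. Since $k(\beta)=\int_{\alpha_+}^\beta(k\vartheta)'\,dz$, the Cauchy–Schwarz inequality yields

$$k(\beta)^2\le J\,\beta\int_\alpha^\beta(k'^2+k^2)W\,dz,\qquad J:=\frac1\beta\int_{\alpha_+}^\beta\frac{\vartheta^2+\vartheta'^2}{W}\,dz.$$

From $\beta^2(\vartheta^2+\vartheta'^2)/W=(z\zeta^2/W)'+z^2\zeta'^2/W$ we get

$$J=\beta^{-2}+\beta^{-3}\int_{\alpha_+}^\beta\frac{z^2\zeta'^2}{W}\,dz.$$

If $\alpha\le0$, take $\zeta=1$. Then $J=\beta^{-2}\le1/(2c)$, which proves (7).

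If $\alpha>0$, take $\zeta=(e^c-W)/(e^c-1)$. Put $q:=\beta^{-2}\le1/(2c)$ and substitute $v=(\beta^2-z^2)/2$. As $(z/\beta)^3\le(z/\beta)^2=1-2qv$, it follows that

$$J\le q+\frac1{(e^c-1)^2}\int_0^c(1-2qv)e^v\,dv.$$

The right-hand side is affine in $q$, so it suffices to bound it at $q=0$ and at $q=1/(2c)$. Its values there satisfy

$$\frac1{e^c-1}\le\frac{1+2e^{-c}}{2c},\qquad \frac1{2c}+\frac{e^c-1-c}{c(e^c-1)^2}\le\frac{1+2e^{-c}}{2c}.$$

The first inequality holds because $(e^c-1)(1+2e^{-c})=2\sinh c+1-e^{-c}\ge2c$. The second is equivalent to $e^c(1-c)\le1$. ■

Next, we shrink an orthant in such a way that the Gaussian areas of all its facets grow by one common factor.

**Lemma 3.2** *Let $F(t)=\Phi(\tau)$ with $\tau>0$. Then there are $\bar t\in\mathbb R^m$ and $c\ge\tau^2/2$ such that $\bar t_i<t_i$ for all $i$ and $\nabla F(\bar t)=e^c\,\nabla F(t)$.*

**Proof.** The vector $a:=\nabla F(t)$ has positive components, and the closed set $\{F\ge1/2\}$ is contained in $\mathbb R^m_+$. Hence $\langle a,\cdot\rangle$ attains its minimum over this set at some $\bar t$, and $F(\bar t)=1/2$. The multiplier rule gives $\nabla F(\bar t)=e^ca$ for some $c\in\mathbb R$.

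Apply the gradient inequality for the concave function $\Phi^{-1}\circ F$ at $t$ and at $\bar t$:

$$\frac{\langle a,t-\bar t\rangle}{\varphi(\tau)}\le\tau\le\frac{e^c\langle a,t-\bar t\rangle}{\varphi(0)}.$$

Thus $\langle a,t-\bar t\rangle>0$ and $e^c\ge\varphi(0)/\varphi(\tau)=e^{\tau^2/2}$.

Suppose that $I:=\{i\mid\bar t_i\ge t_i\}$ is nonempty, and let $v$ be the componentwise maximum of $t$ and $\bar t$. For $i\in I$ we have $v_i=\bar t_i$ and $v\ge\bar t$, so (3) gives $F_i(v)\ge F_i(\bar t)>F_i(t)$. In particular $v\ne t$. Since $v-t$ is nonnegative and supported on $I$, we obtain

$$\langle\nabla F(v)-\nabla F(t),\,v-t\rangle>0.$$

This contradicts the concavity of $F$ on $\{F\ge1/2\}$. ■

**Proposition 3.3** *Let $F(t)=\Phi(\tau)$ with $\tau>0$. Let $\psi\in\mathbb R^m$, and let $f$ be a smooth function such that $f$ and $\nabla f$ grow at most polynomially. Then*

$$2\sum_{i=1}^m\psi_i\int_{S_i(t)}f\rho\,d\sigma\le\int_{\{u\le t\}}\big(\langle\nabla f,\Sigma\nabla f\rangle+f^2\big)\rho\,du+\delta(\tau)\,\langle\psi,A(t)\psi\rangle. \tag{8}$$

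**Proof.** Take $\bar t$ and $c$ from Lemma 3.2. Put $w:=t-\bar t$ and $A:=A(t)$.

Fix $i$. Let $T:S_i(t)\to S_i(\bar t)$ be the Knothe map between the probability measures with densities $\rho/F_i(t)$ and $\rho/F_i(\bar t)$. It is obtained by matching the successive conditional distribution functions of the $m-1$ free coordinates. Both densities are smooth and positive on open orthants. So $T$ is a smooth bijection, its Jacobian $DT$ is triangular with positive diagonal, and

$$\rho(Tu)\det DT(u)=e^c\rho(u).$$

For $\lambda\in[0,1]$, put $T_\lambda u:=(1-\lambda)u+\lambda Tu$. This is an injective triangular map from $S_i(t)$ into $S_i(t-\lambda w)$. The arithmetic-geometric mean inequality, applied to the diagonal entries, gives $\det DT_\lambda\ge(\det DT)^\lambda$. Define

$$d(u):=\langle u-Tu,\Sigma^{-1}(u-Tu)\rangle^{1/2},$$

which is positive because $w_i>0$. Since $\log\rho$ is quadratic,

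$$\rho(T_\lambda u)=\rho(u)^{1-\lambda}\rho(Tu)^\lambda e^{\lambda(1-\lambda)d(u)^2/2}.$$

Together, these relations give

$$\rho(T_\lambda u)\det DT_\lambda(u)\ge\omega_u(\lambda)\rho(u),\qquad\omega_u(\lambda):=e^{c\lambda+\lambda(1-\lambda)d(u)^2/2}. \tag{9}$$

We use (9) to bound both terms on the right of (8) from below.

First, integration over $S_i(t)$ yields $F_i(t-\lambda w)\ge\int_{S_i(t)}\omega_u(\lambda)\rho\,d\sigma$, with equality at $\lambda=0$. Subtract $F_i(t)$, divide by $\lambda$ and let $\lambda\downarrow0$. Since $\omega_u\ge1$, Fatou's lemma gives

$$(Aw)_i\ge\int_{S_i(t)}\Big(c+\frac{d^2}2\Big)\rho\,d\sigma.$$

Moreover, by (3),

$$\langle\psi,A\psi\rangle-\sum_i\frac{\psi_i^2}{w_i}(Aw)_i=\sum_{i<l}F_{il}(t)\,w_iw_l\Big(\frac{\psi_i}{w_i}-\frac{\psi_l}{w_l}\Big)^2\ge0.$$

Therefore

$$\langle\psi,A\psi\rangle\ge\sum_i\frac{\psi_i^2}{w_i}\int_{S_i(t)}\Big(c+\frac{d^2}2\Big)\rho\,d\sigma. \tag{10}$$

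Second, the sets $S_i(t-\lambda w)$ are pairwise disjoint as $(i,\lambda)$ varies. Indeed, for a point $v$ in such a set, $\lambda$ is the minimum of the numbers $(t_l-v_l)/w_l$, and $i$ is the only index attaining it. All these sets lie in $\{u\le t\}$, and the map $(\lambda,u)\mapsto T_\lambda u$ has absolute Jacobian $w_i\det DT_\lambda(u)$. For $u\in S_i(t)$, put $\phi_u(\lambda):=f(T_\lambda u)$ and

$$\mathcal E(u):=\int_0^1\big(d(u)^{-2}\phi_u'^2+\phi_u^2\big)\,\omega_u\,d\lambda.$$

We have $\phi_u'(\lambda)^2\le d(u)^2\,\langle\nabla f,\Sigma\nabla f\rangle(T_\lambda u)$. Hence (9) and a change of variables show that

$$\int_{\{u\le t\}}\big(\langle\nabla f,\Sigma\nabla f\rangle+f^2\big)\rho\,du\ge\sum_iw_i\int_{S_i(t)}\mathcal E\rho\,d\sigma. \tag{11}$$

Finally, $\delta(\sqrt{2c})\le\delta(\tau)$, so Lemma 3.1 gives $f^2\le\delta(\tau)(c+d^2/2)\mathcal E$ on $S_i(t)$. Consequently,

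$$2\psi_if\le w_i\mathcal E+\delta(\tau)\frac{\psi_i^2}{w_i}\Big(c+\frac{d^2}2\Big)\qquad\text{on }S_i(t).$$

Integrating, summing over $i$ and inserting (10) and (11) proves (8). ■

The next lemma is the form in which we need the method of [2]. Here $|DY|$ is the Frobenius norm of the Jacobian of a vector field $Y$.

**Lemma 3.4** *Let $K\subseteq\mathbb R^m$ be a polyhedron with nonempty interior, let $q$ be a polynomial, and put $\bar q:=\gamma(K)^{-1}\int_Kq\,d\gamma$. Then*

$$\int_K(q-\bar q)^2d\gamma\le\sup_{Y\in C_c^\infty(\mathbb R^m,\mathbb R^m)}\int_K\big(2\langle\nabla q,Y\rangle-|DY|^2-|Y|^2\big)d\gamma.$$

**Proof.** Choose a smooth convex function $U\ge0$ that vanishes exactly on $K$; a sum of one term for each defining inequality will do. For $N>0$, let $d\nu=e^{-NU}d\gamma$ and $\mathcal L=\Delta-\langle y+N\nabla U,\nabla\rangle$.

The functions $\mathcal L\phi$ with $\phi\in C_c^\infty$ are dense in the mean-zero subspace of $L^2(\nu)$; see [2]. Integration by parts gives $-\int q\,\mathcal L\phi\,d\nu=\int\langle\nabla q,\nabla\phi\rangle d\nu$ and

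$$\int(\mathcal L\phi)^2d\nu=\int\big(|\nabla^2\phi|^2+\langle(I+N\nabla^2U)\nabla\phi,\nabla\phi\rangle\big)d\nu.$$

Taking $Y=\nabla\phi$ and using $\nabla^2U\succeq0$, we obtain

$$\min_{b\in\mathbb R}\int(q-b)^2d\nu=\sup_\phi\int\big(-2q\,\mathcal L\phi-(\mathcal L\phi)^2\big)d\nu\le\sup_Y\int\big(2\langle\nabla q,Y\rangle-|DY|^2-|Y|^2\big)d\nu.$$

The left-hand side is at least $\int_K(q-\bar q)^2d\gamma$, because $\nu=\gamma$ on $K$. The complement of $K$ contributes at most $\int_{\mathbb R^m\setminus K}|\nabla q|^2d\nu$ to the right-hand side, and this tends to zero as $N\to\infty$. ■

We can now vary the covariance matrix and the right-hand side simultaneously.

**Proposition 3.5** *Let $\eta>0$ and let $t:[0,1]\to\mathbb R^m$ be affine. Let $\Sigma(s)$ be a continuous curve of positive definite matrices on $[0,1]$ that is $C^2$ on $(0,1)$ and satisfies*

$$2\Sigma''\succeq(1+\eta)\,\Sigma'\Sigma^{-1}\Sigma'. \tag{12}$$

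*Put $H(s):=F_{\Sigma(s)}(t(s))$. If $H(0),H(1)\ge p^*(\eta)$, then $H(s)\ge H(0)^{1-s}H(1)^s$ for all $s\in[0,1]$.*

**Proof.** We first show that $(\log H)''\le0$ at each $s\in(0,1)$ with $H(s)\ge p^*(\eta)$. Fix such an $s$, and evaluate $t,\Sigma,A$ and all derivatives there. Write $H(s)=\Phi(\tau)$, so that $\delta(\tau)\le\eta$. Put

$$C:=\Sigma^{1/2},\qquad K:=\{y\mid Cy\le t\},\qquad B:=\tfrac12C^{-1}\Sigma'C^{-1},\qquad b:=-C^{-1}t',$$

and $Q:=CB^2C=\frac14\Sigma'\Sigma^{-1}\Sigma'$. For a standard normal vector $Z$ and small $|\varepsilon|$, define

$$\chi(\varepsilon):=\mathbb P\big((I+\varepsilon B)Z+\varepsilon b\in K\big)=F_{C(I+\varepsilon B)^2C}(t+\varepsilon t').$$

The curve $C(I+\varepsilon B)^2C$ has value $\Sigma$, first derivative $\Sigma'$ and second derivative $2Q$ at $\varepsilon=0$. By (4),

$$H=\chi(0),\qquad H'=\chi'(0),\qquad H''=\chi''(0)-\operatorname{tr}\big(A(\tfrac12\Sigma''-Q)\big). \tag{13}$$

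Let $V(y):=By+b$. Up to a constant, the logarithm of the density of $(I+\varepsilon B)Z+\varepsilon b$ equals

$$-\tfrac12\big|y-\varepsilon(I+\varepsilon B)^{-1}V(y)\big|^2-\log\det(I+\varepsilon B).$$

Its first and second derivatives at $\varepsilon=0$ are

$$q=\langle y,V\rangle-\operatorname{tr}B,\qquad \ell=\operatorname{tr}B^2-|V|^2-2\langle By,V\rangle.$$

Thus

$$\chi''(0)-\frac{\chi'(0)^2}{\chi(0)}=\int_K\big((q-\bar q)^2+\ell\big)\,d\gamma.$$

We apply Lemma 3.4 and write $Y=V-f$ with $f=(f_1,\dots,f_m)$. Since $\nabla q=By+V$, expanding the squares gives

$$2\langle\nabla q,Y\rangle-|DY|^2-|Y|^2+\ell=\sum_{k=1}^m\Big[2\big(\langle B_k,\nabla f_k\rangle-\langle B_k,y\rangle f_k\big)-|\nabla f_k|^2-f_k^2\Big],$$

where $B_k$ is the $k$-th row of $B$. Substitute $u=Cy$. By the divergence theorem, the integral of $2(\langle B_k,\nabla f_k\rangle-\langle B_k,y\rangle f_k)$ over $K$ with respect to $\gamma$ is the left-hand side of (8), for $\psi=CB_k$ and the function $f_k\circ C^{-1}$. The integral of $|\nabla f_k|^2+f_k^2$ is the first term on the right of (8). Hence

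$$\chi''(0)-\frac{\chi'(0)^2}{\chi(0)}\le\delta(\tau)\sum_k\langle CB_k,ACB_k\rangle=\delta(\tau)\operatorname{tr}(AQ).$$

Now (12), (13) and $A,Q\succeq0$ give

$$H''-\frac{H'^2}{H}\le\operatorname{tr}\Big(A\big((1+\eta)Q-\tfrac12\Sigma''\big)\Big)\le0,$$

as claimed.

It remains to show that $H$ does not drop below $p^*(\eta)$ between the endpoints. For $\theta\ge0$, put $H_\theta(s):=F_{\Sigma(s)}(t(s)+\theta\mathbf 1)$. This function is jointly continuous and strictly increasing in $\theta$, and it tends to $1$ uniformly in $s$ as $\theta\to\infty$. So there is a least $\theta\ge0$ with $\min_sH_\theta(s)\ge p^*(\eta)$. For this $\theta$, the first part shows that $H_\theta$ is log-concave, so its minimum is attained at an endpoint. If $\theta>0$, both endpoint values exceed $p^*(\eta)$, and $\theta$ could be decreased. Therefore $\theta=0$, and $H$ is log-concave. ■

**Theorem 3.6** *Let $r<1$, and assume the following in (2):*

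1. *The vectors $\xi^j\sim\mathcal N(\mu^j,\Sigma_j)$ are independent, with $\mu^j\ge0$ and $\Sigma_j\succeq0$.*
2. *The weights $g_j$ are $r$-convex, and the components of $h$ are concave.*

*Then, for every $p>p^*(1-r)$, the set $M(p)$ is convex and $G$ is log-concave on $M(p)$.*

**Proof.** The mapping $b:=h-\sum_jg_j\mu^j$ has concave components, since the $g_j$ are convex and $\mu^j\ge0$. For $\varepsilon>0$ and $v\in\mathbb R^n$, put

$$\Sigma_\varepsilon(v):=\varepsilon^2I+\sum_jv_j^2\Sigma_j,\qquad G_\varepsilon(x):=F_{\Sigma_\varepsilon(g(x))}\big(b(x)+\sqrt\varepsilon\,\mathbf 1\big).$$

By independence, $G_\varepsilon(x)$ is the probability of the event

$$\sum_jg_j(x)\xi^j+\varepsilon Z\le h(x)+\sqrt\varepsilon\,\mathbf 1,$$

where $Z$ is a further independent standard normal vector. As $\varepsilon\downarrow0$, the indicator of this event converges pointwise to the indicator of the event in (2). Hence $G_\varepsilon(x)\to G(x)$ for every $x\in X$.

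Let $x^0,x^1\in M(p)$ and $x^s:=(1-s)x^0+sx^1$. Take $\varepsilon$ so small that $G_\varepsilon(x^0),G_\varepsilon(x^1)\ge p^*(1-r)$. Define

$$v_j(s):=[(1-s)g_j^r(x^0)+s\,g_j^r(x^1)]^{1/r},\qquad t(s):=(1-s)b(x^0)+s\,b(x^1)+\sqrt\varepsilon\,\mathbf 1,$$

with the geometric mean for $r=0$. On $(0,1)$, each $v_j$ is smooth and satisfies $v_jv_j''=(1-r)(v_j')^2$. In the notation of (6), the curve $\Sigma(s):=\Sigma_\varepsilon(v(s))$ therefore has

$$\Sigma'=2E,\qquad\Sigma''=2(2-r)D,\qquad P\preceq\Sigma.$$

By (6) with $\theta=1$, condition (12) holds with $\eta=1-r$. Proposition 3.5 yields

$$F_{\Sigma(s)}(t(s))\ge G_\varepsilon(x^0)^{1-s}G_\varepsilon(x^1)^s>\tfrac12.$$

The $r$-convexity of the weights implies $\Sigma_\varepsilon(g(x^s))\preceq\Sigma(s)$, and the concavity of $b$ implies $b(x^s)+\sqrt\varepsilon\,\mathbf 1\ge t(s)$. By (5), $G_\varepsilon(x^s)\ge F_{\Sigma(s)}(t(s))$. Letting $\varepsilon\downarrow0$, we conclude that

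$$G(x^s)\ge G(x^0)^{1-s}G(x^1)^s\ge p.\qquad■$$

**Remark 3.7** *An independent normal right-hand side is included in Theorem 3.6: give its centered part a constant weight and absorb its mean into $h$. If $\xi^j$ is a centered normal multiple of the $j$-th unit vector, $g_j>0$ and $h=\mathbf 1$, then (2) is the separable model of [4, Th. 3.2]. In that model every $r>0$ is admissible. Proposition 4.2 below shows that for general columns the restriction $r<1$ is necessary.*

**Corollary 3.8** *Let $K\subseteq\mathbb R^n$ be closed and convex, and let $r<1$. For $v\in(0,\infty)^n$, put $\Gamma(v):=\gamma(\operatorname{diag}(v)^{-1}K)$. If $\Gamma(u),\Gamma(v)>p^*(1-r)$, then*

$$\Gamma\big([(1-s)u^r+s\,v^r]^{1/r}\big)\ge\Gamma(u)^{1-s}\,\Gamma(v)^s\qquad\forall s\in[0,1],$$

*where the mean is taken componentwise. In particular, the set on which $y\mapsto\gamma(\operatorname{diag}(e^{y_1},\dots,e^{y_n})K)$ exceeds $0.911$ is convex, and this function is log-concave there.*

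**Proof.** First let $K=\{y\mid Ly\le a\}$ be a polyhedron. Denote the columns of $L$ by $L^j$, and let $Z_1,\dots,Z_n$ be independent standard normal variables. Then $\Gamma(v)=\mathbb P(\sum_jv_jZ_jL^j\le a)$. Apply Theorem 3.6 with $\xi^j=Z_jL^j$, $X=[0,1]$ and $g_j(s)=[(1-s)u_j^r+s\,v_j^r]^{1/r}$.

A general $K$ is the intersection of a decreasing sequence of polyhedra. Each of them satisfies the hypothesis, and the inequality passes to the limit. The last assertion is the case $r=0$, where $p^*(1)\approx0.9107$. ■

## 4 Examples

We first list some weights covered by Theorem 3.6, and then examine how far the level $p^*(1-r)$ is from the best possible one.

**Example 4.1** *Let the columns be as in Theorem 3.6, and let $h$ be constant. The weights $g_j(x)=1/x_j$ on $(0,\infty)^n$ arise when random workloads are processed at speeds $x_j$. They are $(-1)$-convex, so $M(p)$ is convex for $p>p^*(2)\approx0.851$. The weights $\exp\langle c_j,x\rangle$ are $0$-convex, and the level is $p^*(1)\approx0.911$. Positive semidefinite quadratic forms are $\frac12$-convex, and every $p\ge0.957$ is admissible.*

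In what follows, $\kappa(\tau):=\varphi(\tau)/\Phi(\tau)$.

**Proposition 4.2** *Let $r\le1$ and $\tau>0$ satisfy*

$$(1-r)\,\tau\,(\tau+\kappa(\tau))<1. \tag{14}$$

*Put $p:=\Phi(\tau)^2$ and $n:=4$. Let $g_j(x)=x_j^{1/r}$ on $X=(0,\infty)^4$, or $g_j(x)=e^{x_j}$ on $X=\mathbb R^4$ if $r=0$. Then there are independent normal columns and a constant $h$ such that $M(p)$ is not convex. One may require either that $m=2$ and all entries are independent with nonnegative means, or that all columns are centered.*

**Proof.** Write $v=g(x)$, $\eta=1-r$ and $\kappa=\kappa(\tau)$. As in Example 1.1, consider the inequalities $v_1Z_1+v_2\le a$ and $v_3Z_2+v_4\le a$. They hold with probability

$$\Phi\Big(\frac{a-v_2}{v_1}\Big)\,\Phi\Big(\frac{a-v_4}{v_3}\Big). \tag{15}$$

Let $e(s):=(1+rs)^{1/r}$, or $e(s):=\exp(s)$ if $r=0$. Then $e(0)=e'(0)=1$ and $e''(0)=\eta$. Put $\beta:=(\tau+\kappa)^{-1}-\tau$. For $L>0$, let $a:=L+\tau$ and

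$$v(s):=\big(e(s),\ Le(\beta s/L),\ e(-s),\ Le(-\beta s/L)\big).$$

For small $|s|$, this curve is the image under $g$ of an affinely parametrized segment. Along it, (15) equals $\Phi(T(s))\Phi(T(-s))$, where $T(s):=(a-Le(\beta s/L))/e(s)$. Differentiation gives

$$T(0)=\tau,\qquad T'(0)=-\frac1{\tau+\kappa},\qquad T''(0)=\frac2{\tau+\kappa}-\eta\tau-\frac{\eta\beta^2}L.$$

Consequently,

$$(\log\Phi\circ T)''(0)=\kappa\big(T''(0)-(\tau+\kappa)T'(0)^2\big)=\kappa\Big(\frac1{\tau+\kappa}-\eta\tau-\frac{\eta\beta^2}L\Big).$$

By (14), this is positive for large $L$. Hence (15) equals $p$ at $v(0)$ and exceeds $p$ at $v(\pm s)$ for some small $s>0$. After decreasing $a$ slightly, (15) is strictly below $p$ at $v(0)$ and still strictly above $p$ at $v(\pm s)$. This proves the assertion for $m=2$.

To obtain centered columns, use the $2N$ inequalities

$$v_1Z_1+\frac{v_2\,\zeta_i}{\sqrt{2\log N}}\le a,\qquad v_3Z_2+\frac{v_4\,\zeta_i'}{\sqrt{2\log N}}\le a\qquad(i=1,\dots,N),$$

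in which all random variables are independent and standard normal. The four columns are independent and centered. Since $\max_{i\le N}\zeta_i/\sqrt{2\log N}\to1$ in probability, the probability of this system converges to (15) at every $v\in(0,\infty)^4$. The three strict inequalities therefore persist for large $N$. ■

For $r=1$, condition (14) always holds, so no level guarantees convexity for all data. For $r$ close to $1$, the two results almost meet.

**Corollary 4.3** *Let $\varepsilon(r)$ be the supremum of all $\varepsilon$ such that $M(p)$ is convex for all $p>1-\varepsilon$ and all data satisfying the assumptions of Theorem 3.6. Then*

$$1-o(1)\le\frac{\varepsilon(r)}{1-\Phi\big((1-r)^{-1/2}\big)}\le2+o(1)\qquad(r\uparrow1).$$

**Proof.** Put $\tau_0:=(1-r)^{-1/2}$ and $\tau_1:=\delta^{-1}(1-r)$. Let $\tau_2$ be the least positive solution of $\tau(\tau+\kappa(\tau))=\tau_0^2$. Theorem 3.6 and Proposition 4.2 give

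$$1-\Phi(\tau_1)\le\varepsilon(r)\le1-\Phi(\tau_2)^2\le2(1-\Phi(\tau_2)).$$

All three numbers $\tau_0,\tau_1,\tau_2$ tend to infinity. Both $\tau_1^2-\tau_0^2=2\tau_0^2e^{-\tau_1^2/2}$ and $\tau_0^2-\tau_2^2=\tau_2\kappa(\tau_2)$ tend to zero. The assertion now follows from $1-\Phi(\tau)\sim\varphi(\tau)/\tau$. ■

The exact value of $\varepsilon(r)$ is not determined here. Table 1 compares the two bounds at some usual levels.

Table 1: Exponents $r$ for which convexity of $M(p)$ is guaranteed (Theorem 3.6) or can fail (Proposition 4.2).

| $p$ | always convex for | counterexample for |
|---|---|---|
| 0.9 | $r\le-0.145$ | $r\ge0.649$ |
| 0.95 | $r\le0.439$ | $r\ge0.747$ |
| 0.99 | $r\le0.790$ | $r\ge0.851$ |
| 0.999 | $r\le0.893$ | $r\ge0.908$ |

## 5 Linear chance constraints with independent normal columns

We return to (1). The first result is a counterpart of [4, Th. 5.3] for columns. It holds after a change of variables, and in exchange its level does not depend on the data.

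**Theorem 5.1** *Let $\Xi$ have independent normal columns and a nonnegative mean. Let $a\in\mathbb R^m$, $0<r<1$ and $p>p^*(1-r)$. Then the set*

$$\{(x_1^r,\dots,x_n^r)\mid x\ge0,\ \mathbb P(\Xi x\le a)\ge p\}$$

*is convex. For $r=1$, convexity can fail at every $p\in[1/2,1)$, even if $\Xi$ is centered and $n=4$.*

**Proof.** The functions $g_j(z)=z_j^{1/r}$ are $r$-convex on $\mathbb R^n_+$, so Theorem 3.6 applies with $h=a$. The second statement is Proposition 4.2 with $r=1$. ■

Under these assumptions, let $c\ge0$ and $0<q\le r$. Maximizing $\sum_jc_jx_j^q$ or $\sum_jc_j\log x_j$ over the nonnegative solutions of (1) is then a convex program in the variables $z_j=x_j^r$. In particular, every local maximum with finite value is global. Maximization of a linear objective is not covered.

**Remark 5.2** *Neither the sign condition nor the independence of the columns can be omitted. The deterministic constraint $-x_1-x_2\le-1$ is not convex in the variables $x_j^r$ for any $r\in(0,1)$. If $m=1$, $\Xi=(Z,-Z)$ with $Z$ standard normal, $a>0$ and $1/2<p<1$, then (1) describes a strip $|x_1-x_2|\le a/\Phi^{-1}(p)$. This strip is not convex in the variables $x_j^r$ either, by the strict reverse Minkowski inequality.*

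If the right-hand side is random as well, its noise can take the place of the change of variables. The means and the signs of the decisions are then unrestricted.

**Theorem 5.3** *Let the columns $\xi^j\sim\mathcal N(\mu^j,\Sigma_j)$ of $\Xi$ and the vector $\xi^0\sim\mathcal N(a,\Sigma_0)$ be independent. For $k>0$, put*

$$X_k:=\Big\{x\in\mathbb R^n\ \Big|\ \sum_{j=1}^nx_j^2\Sigma_j\preceq k\,\Sigma_0\Big\}.$$

*Then $\{x\in X_k\mid\mathbb P(\Xi x\le\xi^0)\ge p\}$ is convex for all $p>p^*(1/k)$.*

**Proof.** The set $X_k$ is convex, since $\sum_jx_j^2\langle u,\Sigma_ju\rangle$ is convex in $x$ for every $u$. Let $x(s)$ be the affine path joining two feasible points. For $\varepsilon>0$, put

$$\Sigma(s):=\varepsilon^2I+\Sigma_0+\sum_jx_j(s)^2\Sigma_j,\qquad t(s):=a-\sum_jx_j(s)\mu^j+\sqrt\varepsilon\,\mathbf 1.$$

In the notation of (6), with $v=x(s)$ and $v'=x'(s)$, we have $\Sigma'=2E$ and $\Sigma''=2D$. From $P\preceq k\Sigma_0$ it follows that $P\preceq\frac k{k+1}\Sigma$. Thus (6) gives

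$$\Big(1+\frac1k\Big)\Sigma'\Sigma^{-1}\Sigma'\preceq4D=2\Sigma'',$$

which is (12) with $\eta=1/k$.

As in the proof of Theorem 3.6, $F_{\Sigma(s)}(t(s))$ converges to $\mathbb P(\Xi x(s)\le\xi^0)$ as $\varepsilon\downarrow0$. For small $\varepsilon$, both endpoint values exceed $p^*(1/k)$. Proposition 3.5 applies, and passing to the limit shows that $x(s)$ is feasible. ■

**Remark 5.4** *Theorem 5.3 admits $k=1.78$ at level $0.95$, $k=4.77$ at level $0.99$ and $k=9.39$ at level $0.999$, in any dimension and for any column covariances. As $p\to1$, the admissible value of $k$ grows like $2\log(1/(1-p))$.*
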